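# The Number of Views in Minimum-Storage Database Reformulation with Functional Dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional dependencies can make it cheaper to store a query's data in many views than in a few. We ask how many views are needed. We consider a single conjunctive query without self-joins and conjunctive views and rewritings, and we measure storage by the number of stored values.

Under functional dependencies, a rewriting from which no view can be dropped may be exponentially long. Nevertheless, we show that minimum storage is always attained with a number of views linear in the size of the query and the dependencies.

We then determine the storage lost by limiting the number of views when the dependency set may be arbitrarily large. For the query that returns a relation with $n$ attributes, allowing only $n^d$ views costs a worst-case factor of $1/(1-e^{-\Theta(d^2/n)})$, for $1\le d\le n^{1-\delta}$ and fixed $\delta>0$. Thus $n^{\Theta(\sqrt n)}$ views are necessary and sufficient to guarantee a constant factor.

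Finally, if acyclic inclusion dependencies are also allowed, then $O(n)$ dependencies can force $2^{\Omega(n)}$ views for a query with one subgoal.

## 1 Introduction

In *database reformulation* [CG00] we are given queries, a database and a storage limit. The task is to design views that fit within the limit and from which the queries can be answered exactly and cheaply. There are infinitely many possible viewsets, so a complete algorithm needs some bound on those worth examining. Without dependencies, the basic bound comes from [LMSS95]: every equivalent rewriting of a query with $m$ subgoals can be cut down to $m$ view subgoals. If the query can be answered within the storage limit at all, then it can be so answered with $m$ views.

Chirkova and Genesereth [CG05] extended database reformulation to databases with integrity constraints. They chase or "unchase" the query and then run the dependency-free algorithm `cgalg`, which considers up to $m$ views. This treats the effect of the dependencies on the query. But dependencies also let views cooperate in rebuilding a single subgoal, as the next example shows.

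**Example 1.1.** A relation $s$ records items, their brands, stores and their cities. It satisfies the functional dependencies $I\to B$ and $S\to C$. Consider the query

$$q(I,B,S,C)\ \text{:-}\ s(I,B,S,C).$$

Suppose that each of $k\ge5$ items is sold in each of $k$ stores. A single view that answers the query holds at least $4k^2$ values. The three projections of $s$ used in the rewriting

$$q(I,B,S,C)\ \text{:-}\ v_1(I,S),\ v_2(I,B),\ v_3(S,C)$$

hold only $2k^2+4k$ values. The query has one subgoal, and neither chase nor unchase changes it. $\Box$

In this paper we ask what replaces the bound $m$: *how many views does a query need in order to be answered in minimum storage, and how much storage is lost by using fewer?* We study one conjunctive query without self-joins, the setting of the completeness statements in [CG05]. All stored values are taken to have the same length. Our contributions are as follows:

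- Under a set $\Sigma$ of functional dependencies of total length $\|\Sigma\|$, minimum storage is attained with at most $m+\|\Sigma\|$ views, even though irredundant rewritings can be exponentially long. Given a view-size oracle, deciding whether the storage limit can be met is therefore in NP (Section 3).
- For a query with $n$ variables and any functional dependencies, $(m+2)(n+1)^d$ views come within a factor $1/(1-e^{-d^2/2n})$ of minimum storage, for $1\le d\le n$ (Section 4.1).
- This tradeoff is tight up to the constant in the exponent for $d\le n^{1-\delta}$, already for lossless-join decompositions of one relation. For $d\le\sqrt n$, the worst-case loss with $n^d$ views is a factor $\Theta(n/d^2)$ (Sections 4.2 and 4.3).
- The lower bound can be obtained from $O(n)$ functional and acyclic inclusion dependencies. A one-subgoal query and a storage limit of polynomially many bits can then force $2^{\Omega(n)}$ views (Section 5).

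These results bear on Theorems 3.2, 4.2 and 4.3 of [CG05], which assert completeness of `cgalg` and membership in NP. Example 1.1 shows that $m$ views are too few. For functional dependencies, Section 3 supplies a search space that suffices for meeting the storage limit. Once acyclic inclusion dependencies are added, no search space of polynomial-size viewsets suffices.

We review related work next and give definitions in Section 2. Section 6 lists open questions.

### Related work

Minimum-size viewsets without dependencies are studied in [CLL06], where a compact search space is found for queries without self-joins. NP upper bounds for view selection without dependencies appear in [ACGP07]. It is shown in [CHS02] that minimizing *evaluation cost* may call for exponentially many views. By [LMSS95], however, only $m$ of the views in such a rewriting are needed for equivalence. Our lower bounds concern the storage limit alone, so they hold for every evaluation-cost model.

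That the bound $m$ fails under functional dependencies was already observed in [LMSS95]. Rewriting with *given* views under dependencies is treated in, for instance, [DPT99, HLBB05]. In [DGL00], functional dependencies propagate a value along arbitrarily long chains of view tuples, so that maximally contained rewritings need recursion. Our Example 3.1 applies this propagation idea to an induced path in a hypercube [Kau58].

For a query that returns a whole relation, our problem is that of finding a smallest lossless-join decomposition of a given instance. We use the tableau test for losslessness of [ABU79]. Schema synthesis [Ber76, BDB79] builds one table per dependency, plus a key, without looking at the data. The synthesized tables need not minimize storage, but they serve as the comparison in our linear bound. Our lower bounds borrow polynomial secret sharing [Sha79] and direct products of databases [Fag82]. We know of no earlier result giving the linear bound or the tradeoff between storage and the number of views.

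## 2 Preliminaries

### 2.1 Basic definitions

Databases are finite. Queries, views and rewritings are safe conjunctive queries under set semantics. A query has *no self-joins* if its subgoals have distinct relation names. The *identity query* of a relation returns that relation. The *canonical database* of a query is its body, with variables read as new values.

A *functional dependency* (fd) is a dependency $Y\to Z$ between columns of one relation, in the classical sense. For a set $F$ of fds, $X^+$ is the closure of $X$ under $F$, and
$$\|F\|=\sum_{(Y\to Z)\in F}|Y\cup Z|.$$

An *inclusion dependency* (id) says that a projection of one relation is contained in a projection of another. It is *value-preserving* if the second projection keeps all columns. A set of ids is *acyclic* if it forms no directed cycle on the relation names.

We use the standard containment test for a set $\Sigma$ of fds [AHV95]. If the chase of $Q_1$ equates no two constants, then $Q_1$ is contained in $Q_2$ under $\Sigma$ if and only if there is a containment mapping from $Q_2$ to the chase of $Q_1$.

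### 2.2 Views and database reformulation

The *size* of a relation is its arity times its number of tuples. This is the byte count of [CG05] when values have a fixed length.

Fix a query $Q$, dependencies $\Sigma$ and a database $\mathcal D$ satisfying $\Sigma$. The size of a viewset is the total size of its relations on $\mathcal D$. A viewset is *adequate* if some rewriting over it is equivalent to $Q$ on all databases satisfying $\Sigma$. It is *admissible* for a storage limit $L$ if it is adequate and has size at most $L$. Forbidding redundant ("filtering") view subgoals, as [CG05] does, changes neither notion.

**Definition 2.1 (Minimum storage).** We write $\mathrm{opt}$ for the least size of an adequate viewset, and $\mathrm{opt}_K$ for the least size of an adequate viewset with at most $K$ views. An adequate viewset of size $\mathrm{opt}$ is *storage-optimal*. $\Box$

If a rewriting costs the total size of the views it reads, then storage-optimal viewsets also minimize evaluation cost.

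### 2.3 Decompositions and chase

Until Section 5, $\Sigma$ consists of fds, and $Q$ has $m$ subgoals and no self-joins. A query whose chase has no self-joins may be replaced by its chase.

Let $U$ be the set of variables of $Q$, which we call *attributes*. Each fd on the relation of a subgoal gives an fd on $U$, obtained by replacing columns by their variables and omitting constants. Let $F$ be the set of these fds, so that $\|F\|\le\|\Sigma\|$.

Let $r$ be the relation over $U$ consisting of the satisfying assignments of the body of $Q$ on $\mathcal D$. It satisfies $F$. We assume $r\neq\emptyset$, since otherwise the single view $Q$ has size zero. Put $N(X)=|\pi_X r|$. Then

$$Y\subseteq X^+\quad\Longrightarrow\quad N(Y)\le N(X^+)=N(X).\tag{1}$$

For $X\subseteq U$, let $v_X$ be the view with head variables $X$ and the body of $Q$. A *decomposition* is a nonempty family $\mathcal X$ of subsets of $U$. Its size is $\sum_{X\in\mathcal X}|X|\,N(X)$. We call $\mathcal X$ *adequate* if the rewriting with the head of $Q$ and the subgoals $v_X(X)$, $X\in\mathcal X$, is safe and equivalent to $Q$ under $\Sigma$. For an identity query, this says that $\mathcal X$ has a lossless join.

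**Lemma 2.1.** *For every adequate viewset with $K$ views, there is an adequate decomposition with at most $K$ sets and no greater size.*

*Proof.* Let $R$ be an equivalent rewriting. The canonical database of $Q$ has at most one tuple per relation. It therefore satisfies $\Sigma$, and each view has at most one answer on it. On this database, some assignment $\gamma$ satisfies the body of $R$ and maps its head to the head of $Q$. It maps every subgoal of a view $V$ to the unique answer $\bar x_V$ of $V$. Let $X_V$ be the set of attributes in $\bar x_V$.

On any database, if $t$ satisfies the body of $Q$, then $t(\bar x_V)$ is an answer to $V$. Hence $V$ has size at least $|X_V|N(X_V)$ on $\mathcal D$.

It also follows that if an assignment $t$ satisfies all the subgoals $v_{X_V}(X_V)$, then $t\circ\gamma$ satisfies the body of $R$. So the rewriting given by the sets $X_V$ is contained in $R$. It clearly contains $Q$, and it is safe because $R$ is. $\Box$

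The subgoal $v_\emptyset$ is implied by any other subgoal $v_X(X)$. We may therefore assume that $\emptyset\notin\mathcal X$ unless $\mathcal X=\{\emptyset\}$.

The *tableau* of $\mathcal X$ has columns $U$ and one row for each $X\in\mathcal X$. In column $A$, this row has the *distinguished* symbol $A$ if $A\in X$, and a fresh symbol otherwise. The chase by $F$ equates symbols, keeping the distinguished one when there is one. Two facts follow by induction on the chase steps.

- **(C1)** The entries of row $X$ outside $X^+$ remain nondistinguished and occur in no other row.
- **(C2)** Suppose a map on symbols sends each row of the tableau to a row of a table satisfying $F$. Then it identifies any two symbols that the chase equates.

By (C2), adding rows never destroys an equality derived by the chase.

**Lemma 2.2.** *A decomposition is adequate if and only if one can choose a row for each subgoal of $Q$ so that, after the chase:*

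1. *the rows chosen for two subgoals agree on the variables that the subgoals share; and*
2. *the row chosen for a subgoal is distinguished on the head variables in that subgoal.*

*Proof.* The expansion of the rewriting consists of one copy of the body of $Q$ for each row. Chasing it by $\Sigma$ is the same as chasing the tableau by $F$. As $Q$ has no self-joins, a containment mapping from $Q$ must send each subgoal to one of its own copies. The two conditions say that such a choice defines a mapping and fixes the head. The other containment always holds. $\Box$

For an adequate decomposition we fix such a choice. The chosen sets, at most $m$ in number, are its *targets*. The other sets are its *helpers*. An identity query has one target, whose row becomes distinguished everywhere.

## 3 Storage-Optimal Viewsets under Functional Dependencies

### 3.1 Dropping views is not enough

Without dependencies, one bounds the number of views by dropping the redundant ones. Under fds this approach gives no polynomial bound, even for an identity query.

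**Example 3.1.** For even $k\ge2$, take the $3k+3$ attributes $g,c,x$ and $p_i^0,p_i^1,e_i$ $(1\le i\le k)$, with the $3k+1$ fds

$$g\,p_i^0\to e_i,\qquad g\,p_i^1\to e_i,\qquad \{e_j:j\ne i\}\to x,\qquad c\,x\to U\setminus\{g\}.$$

The cube $\{0,1\}^k$ has an induced path $u_0,\dots,u_\ell$ with at least $2^{k/2}$ vertices. Indeed, given such a path in dimension $k-2$, traverse it with suffix $00$, pass through suffix $01$, and traverse it backwards with suffix $11$.

Let $X_j=\{g\}\cup\{p_i^{u_j(i)}:1\le i\le k\}$. Add $c$ to $X_0$ and $x$ to $X_\ell$. The decomposition consists of these sets and $W=U\setminus\{g\}$.

Chase first with all fds except the last. Two path rows come to agree on $e_i$ exactly when their vertices agree in coordinate $i$, and none agrees with $W$ on $e_i$. Equalities in column $x$ therefore propagate exactly along the edges of the path. Row $X_0$ becomes distinguished on $x$, and the last fd then completes it from $W$.

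No set can be dropped. Without $W$, no row is distinguished on $e_1$. Without one of the $X_j$, no two rows ever agree on both $c$ and $x$. Then no path row becomes distinguished on $e_1$, while $W$ always lacks $g$. $\Box$

### 3.2 Exchanging views

To obtain a bound we exchange helpers for other views. A decomposition $\mathcal Y$ *absorbs* a set $X$ if the following holds in the chased tableau of $\mathcal Y$: for every fd $Y\to Z$ in $F$ with $Y\subseteq X^+$, every row that is distinguished on $Y$ is also distinguished on $Z$.

**Lemma 3.1.** *Let $\mathcal X$ be adequate, and let $\mathcal K\subseteq\mathcal X$ contain its targets. If $\mathcal Y\supseteq\mathcal K$ absorbs every set in $\mathcal X\setminus\mathcal K$, then $\mathcal Y$ is adequate.*

*Proof.* Let $T$ be the chased tableau of $\mathcal Y$. For each $X\in\mathcal X\setminus\mathcal K$, add a new row that is distinguished on $X^+$ and fresh elsewhere.

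The enlarged table satisfies $F$. To see this, suppose the new row for $X$ agrees with another row $t$ on the left side of $Y\to Z$. Then $Y\subseteq X^+$, and both rows are distinguished on $Y$. New rows are distinguished on closed sets, so the row for $X$ is distinguished on $Z$, and so is $t$ if it is new. If $t$ is in $T$, it is distinguished on $Z$ by absorption.

Map the tableau of $\mathcal X$ into the enlarged table, sending the rows of $\mathcal K$ to their versions in $T$ and the other rows to the new ones. This map fixes distinguished symbols. By (C2), the targets meet the conditions of Lemma 2.2 in $T$. $\Box$

### 3.3 A linear bound

**Theorem 3.1.** *Let $Q$ have $m$ subgoals and no self-joins, and let $\Sigma$ be a set of fds. In every storage-optimal decomposition, the helpers have at most $\|F\|$ columns in total. Consequently $\mathrm{opt}_{m+\|\Sigma\|}=\mathrm{opt}$.*

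*Proof.* Let $\mathcal H$ be the set of helpers, and let $\mathcal S=\{Y\cup Z:(Y\to Z)\in F\}$. Fix $\tau>0$. Remove the helpers $X$ with $N(X)\le\tau$, and add the sets $S\in\mathcal S$ with $N(S)\le\tau$.

The resulting decomposition absorbs every removed $X$. Indeed, if $Y\to Z$ is in $F$ and $Y\subseteq X^+$, then $N(Y\cup Z)\le\tau$ by (1). The row $Y\cup Z$ is therefore present, and it makes every row that is distinguished on $Y$ distinguished on $Z$.

By Lemma 3.1 the resulting decomposition is adequate. Since the original is optimal,

$$\sum_{X\in\mathcal H,\ N(X)\le\tau}|X|\,N(X)\ \le\sum_{S\in\mathcal S,\ N(S)\le\tau}|S|\,N(S).$$

This holds for all $\tau$. Multiply by $\tau^{-2}$ and integrate over $(0,\infty)$. Since $\int_N^\infty N\tau^{-2}\,d\tau=1$ for every $N>0$, the tuple counts disappear:

$$\sum_{X\in\mathcal H}|X|\ \le\ \sum_{S\in\mathcal S}|S|\ \le\ \|F\|.$$

Helpers are nonempty and there are at most $m$ targets, so Lemma 2.1 gives the last claim. $\Box$

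The bound $\|F\|$ is attained in Example 1.1. There the target must contain $I$ and $S$. Since $2k^2+4k<3k^2$, an optimal target contains nothing else, and no helper contains both attributes. Some helper must contain $I,B$, and another must contain $S,C$. They have $4=\|F\|$ columns.

**Corollary 3.1.** *Given a query without self-joins, a set of fds, a storage limit and an oracle for view sizes, deciding whether an admissible viewset exists is in NP.*

*Proof.* Guess at most $m+\|\Sigma\|$ subsets of $U$ and a row for each subgoal. Check the conditions of Lemma 2.2 by a polynomial-time chase, and check the size with the oracle. $\Box$

## 4 Trading Storage for Fewer Views

A set of fds on $n$ attributes can have exponential length. In this section we obtain bounds that do not depend on that length.

### 4.1 An upper bound

By (1), replacing a helper by its closure adds columns but no tuples. A few closures can take over the work of all the helpers that we wish to remove.

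**Lemma 4.1.** *Let $|U|\le n$, let $\mathcal X$ be adequate, and let $\mathcal K\subseteq\mathcal X$ contain its targets. There is a family $\mathcal N\subseteq\mathcal X\setminus\mathcal K$ with $|\mathcal N|\le n|\mathcal K|$ such that $\mathcal K\cup\{X^+:X\in\mathcal N\}$ is adequate.*

*Proof.* Start with $\mathcal Y=\mathcal K$. While some $X\in\mathcal X\setminus\mathcal K$ is not absorbed, put $X$ in $\mathcal N$ and $X^+$ in $\mathcal Y$.

At such a step, some row is distinguished on $Y$ but not on $Z$, for an fd $Y\to Z$ with $Y\subseteq X^+$. By (C1), the row of a closed set is distinguished on exactly that set. So the offending row belongs to $\mathcal K$. Adding $X^+$ makes it distinguished on $Z$.

The rows of $\mathcal K$ have at most $n|\mathcal K|$ entries, which bounds the number of steps. When the process stops, Lemma 3.1 applies. $\Box$

**Theorem 4.1.** *Let $Q$ have $m$ subgoals, at most $n$ variables and no self-joins, and let $\Sigma$ be any set of fds. For $1\le d\le n$ and $K=(m+2)(n+1)^d$,*

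$$\mathrm{opt}_K\ \le\ \frac{\mathrm{opt}}{1-\prod_{j=1}^{d}(1-j/n)}\ \le\ \frac{\mathrm{opt}}{1-e^{-d^2/2n}}.$$

*Proof.* Let $\mathcal X$ be a storage-optimal decomposition, and let $\mathcal K_0$ be its set of targets. Given $\mathcal K_j$, take $\mathcal N_j$ from Lemma 4.1, and put

$$\mathcal Y_j=\mathcal K_j\cup\{X^+:X\in\mathcal N_j\},\qquad
\mathcal K_{j+1}=\mathcal K_j\cup\mathcal N_j\cup\{X\in\mathcal X:|X|=j+1\}.$$

Then $|\mathcal K_{j+1}|\le(n+1)|\mathcal K_j|+n^{j+1}/(j+1)!$. Since $\sum_{i\ge1}1/i!<2$, we get $|\mathcal K_j|\le(m+2)(n+1)^j$. So for $j<d$, the adequate decomposition $\mathcal Y_j$ has at most $K$ sets.

Let $c_j$ be the size of $\mathcal K_j$, and let $\nu_j=\sum_{X\in\mathcal N_j}N(X)$. Every set in $\mathcal N_j$ has at least $j+1$ attributes, and its closure has at most $n$. Hence

$$\mathrm{opt}_K\le c_j+n\nu_j,\qquad c_{j+1}\ge c_j+(j+1)\nu_j .$$

Eliminating $\nu_j$ gives

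$$\mathrm{opt}_K-c_{j+1}\le\Bigl(1-\frac{j+1}{n}\Bigr)(\mathrm{opt}_K-c_j).$$

Since $c_0\ge0$ and $c_d\le\mathrm{opt}$, iterating yields $\mathrm{opt}_K-\mathrm{opt}\le\mathrm{opt}_K\prod_{j=1}^d(1-j/n)$. This is the first inequality. The second follows from $1-x\le e^{-x}$. $\Box$

### 4.2 A lower bound

**Theorem 4.2.** *Let $2\le h\le n/20$, $b=\lfloor n/(5h)\rfloor$ and $K=\lfloor b^h/2\rfloor$. There are a set $F$ of fds on at most $n$ attributes and a relation $r$ satisfying $F$, with $2^{O(n^3)}$ tuples, whose identity query has*

$$\mathrm{opt}_K\ \ge\ \frac{\mathrm{opt}}{1-e^{-120h^2/n}}.$$

The idea is to arrange narrow views in a $b$-ary tree of height $h$. Before a row can pass anything to its parent, it needs a *payload* of $\Theta(n)$ attributes. It receives one block of this payload from each child. A decomposition that omits a child must store the block itself. We choose the data so that the leaves are almost free, and so that any decomposition that omits half of them pays a penalty.

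**The attributes.** The set $U$ consists of:

- an attribute $z$ and *markers* $y_0,\dots,y_{h+1}$;
- sets of *addresses* $A_j=\{a_{j,1},\dots,a_{j,b}\}$ for $1\le j\le h$;
- three payloads $P_0,P_1,P_2$, where $P_j$ is divided into blocks $P_{j,1},\dots,P_{j,b}$ of $h$ attributes each.

There are $4bh+h+3\le n$ attributes. We put $A_{h+1}=\emptyset$. For $j\ge3$ we put $P_j=P_{j-2}$ and $P_{j,i}=P_{j-2,i}$.

A *node* is a word over $\{1,\dots,b\}$ of length at most $h$. The root is the empty word $\epsilon$, and the children of $u$ are the nodes $ui$. For $u=i_1\cdots i_j$ with $j\ge1$, define

$$
\begin{aligned}
B_u&=\{z,y_j,y_{j+1},a_{1,i_1},\dots,a_{j,i_j}\}\cup P_{0,i_1},\\
C_u&=B_u\cup A_{j+1}\cup P_1\cup P_2,\\
J_u&=\begin{cases}\{z,y_1,a_{1,i_1}\}&\text{if } j=1,\\ B_u\setminus\{y_{j+1}\}&\text{if } j\ge2.\end{cases}
\end{aligned}
$$

Let $B_\epsilon=\{z,y_0,\dots,y_{h+1}\}$, $C_\epsilon=U$ and $W=U\setminus\{z\}$. An inner node $u$ will store $B_u$ and be completed to $C_u$ by the chase. A nonroot node joins with its parent on $J_u\cup P_{|u|}$. Comparing markers and addresses shows that, for nonroot nodes $u$ and $v$,

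$$J_v\subseteq C_u\quad\Longrightarrow\quad v=u\ \text{ or }\ v\text{ is a child of }u.\tag{2}$$

**The dependencies.** The set $F$ consists of

$$
\begin{aligned}
&\text{(F1)}\quad \{y_j,y_{j+1}\}\to P_{j+1}\cup A_{j+1}&&\text{for }0\le j\le h,\\
&\text{(F2)}\quad J_u\cup P_j\to P_{j-1,i_j}&&\text{for }u=i_1\cdots i_j,\ j\ge1.
\end{aligned}
$$

**Lemma 4.2.** *Let $\mathcal X^*$ consist of $W$, the sets $B_u$ with $|u|<h$, and the sets $C_u$ with $|u|=h$. Then $\mathcal X^*$ is adequate.*

*Proof.* We show, from the leaves upward, that the row of each node $u$ becomes distinguished on $C_u$. Let $|u|=j<h$. By (F1) and row $W$, the row of $u$ becomes distinguished on $P_{j+1}\cup A_{j+1}$. It then agrees with the row of each child $ui$ on $J_{ui}\cup P_{j+1}$. Since $P_{j,i}\subseteq C_{ui}$, (F2) gives it $P_{j,i}$, and hence all of $P_j$.

For $j\ge1$, this completes $C_u$. The root receives $P_0$ in this way. It holds all the markers, so it receives its remaining attributes from $W$ by (F1). $\Box$

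**The data.** For $|u|=j$, including $j=0$, we have $|B_u|=w_j:=h+j+3$. Define

$$q=bh-h-1,\qquad \mu_{-1}=1,\qquad \mu_j=\frac{q}{q+w_j}\,\mu_{j-1}\quad(0\le j<h),\qquad \mu=\mu_{h-1}.$$

Put $s_j=\mu_j/b^j$ for $j<h$, and $s_h=0$. Then $1>s_0>\dots>s_h$.

Since $b\ge4$ and $h\ge2$, we have $bh\ge4n/25$ and $q\ge5bh/8\ge n/10$. Also $w_j\le3h$ for $j<h$. Therefore

$$1/\mu=\prod_{j<h}(1+w_j/q)\le e^{30h^2/n}.\tag{3}$$

Call a set $X$ *idle* if $X^+$ contains no $J_v$. Assign every other set $X$ to a deepest node $u$ with $X\subseteq C_u$.

**Lemma 4.3.** *There is an integer $E=O(h^2)$ such that, for every prime $\lambda>bh$, some relation $r$ satisfying $F$ has the following properties.*

1. *$N(W)\le2h\lambda^{E-1}$, and $N(C_u)\le s_{|u|}\lambda^E+2h\lambda^{E-1}$ for every node $u$.*
2. *$N(X)\ge s_{|u|}\lambda^E$ whenever $X$ is assigned to $u$.*
3. *Different columns of $r$ have disjoint sets of values.*

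*Proof.* Give the addresses distinct *points* in the field with $\lambda$ elements. Give each attribute of $P_{0,i}$ the point of $a_{1,i}$.

For $0\le l\le h$, let $\varphi_l$ range over the polynomials of degree at most $l$ over this field. The attribute $z$ *sees* all of $\varphi_0$, and no other attribute sees anything of it. For $l\ge1$:

- the attributes in $\{z,y_l,y_{l+1}\}\cup A_{l+1}\cup P_1\cup P_2$ see nothing of $\varphi_l$;
- each attribute in $A_1\cup\dots\cup A_l\cup P_0$ sees the value of $\varphi_l$ at its point;
- every other attribute sees all of $\varphi_l$.

A set *reveals* $\varphi_l$ if what it sees determines $\varphi_l$. This happens exactly when one of its attributes sees all of $\varphi_l$, or its attributes see values at $l+1$ different points. Otherwise what it sees has at most $\lambda^l$ possible values, against $\lambda^{l+1}$ polynomials.

For each fd and each $l$, what the right side sees of $\varphi_l$ is determined by what the left side sees. For $l=0$, this holds because $z$ is on no right side. For $l\ge1$ there are three cases.

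- In (F1) with $j=l$, the right side sees nothing.
- In (F1) with $j\ne l$, one of the two markers sees everything.
- In (F2), the right side either sees nothing or is a block $P_{0,i}$. In the latter case, $a_{1,i}$ is on the left side.

Consequently $X$ and $X^+$ reveal the same polynomials.

For $0\le j<h$, let $r_j$ have one tuple for each choice of $\varphi_0,\varphi_{j+1},\dots,\varphi_h$. The entry of an attribute is what it sees of these polynomials. Then $r_j$ satisfies $F$. As $\{z,y_0\}$ reveals every polynomial, $r_j$ has $\lambda^{e_j}$ tuples, where $e_j=1+\sum_{l=j+1}^h(l+1)$.

Let $E=e_0+1$. Form $r$ from $\lceil(s_j-s_{j+1})\lambda^{E-e_j}\rceil$ copies of each $r_j$, tagging values so that different copies and different columns share none. No left side in $F$ is empty, so $r$ satisfies $F$. Property 3 holds by the tagging.

Let $X\neq\emptyset$. If $X$ reveals all the polynomials of $r_j$, then the copies of $r_j$ contribute between $(s_j-s_{j+1})\lambda^E$ and $(s_j-s_{j+1})\lambda^E+\lambda^{E-1}$ tuples to $\pi_Xr$. Otherwise they contribute at most $2\lambda^{E-1}$ tuples.

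The set $W$ does not reveal $\varphi_0$. For $|u|=l\ge1$, the set $C_u$ does not reveal $\varphi_l$, which is used in every $r_j$ with $j<l$. Summing the contributions proves property 1, including the case of the root.

Now let $X$ be assigned to $u$, and choose $v$ with $J_v\subseteq X^+$. Then $z\in X^+$, so $X$ reveals $\varphi_0$. Suppose $X^+$ does not reveal $\varphi_l$ for some $l>|u|$. Its marker $y_{|v|}$ must be $y_l$ or $y_{l+1}$, so $v$ has a prefix $v'$ of length $l$. The $l$ addresses of $v'$ lie in $X^+$ and already see $l$ values of $\varphi_l$. No attribute of $X^+$ can see anything more, so $X^+\subseteq C_{v'}$. This contradicts the choice of $u$.

Thus $X$ reveals all the polynomials of $r_j$ for every $j\ge|u|$. Summing the contributions proves property 2. $\Box$

**Arbitrary decompositions.** We next show that no adequate decomposition can bypass the tree.

**Lemma 4.4.** *On the relation of Lemma 4.3, every adequate decomposition $\mathcal X$ has size at least $q\,(1-\mu|\mathcal X|/b^h)\,\lambda^E$.*

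*Proof.* Let $X_u$ be the union of the sets of $\mathcal X$ assigned to $u$. For nonroot nodes, working from the leaves upward and writing $j=|u|$, define

$$M_u=X_u\cup A_{j+1}\cup P_{j+1}\cup\bigcup\{P_{j,i}: ui\text{ is a good node and }J_{ui}\subseteq X_u\cup A_{j+1}\},$$

and call $u$ *good* if $J_u\cup P_j\subseteq M_u$. Note that $M_u\subseteq C_u$, and that $J_u\subseteq X_u$ when $u$ is good.

*Step 1: if the child $i$ of the root is not good, then $P_{0,i}\subseteq X_\epsilon$.*

Suppose that $g\in P_{0,i}\setminus X_\epsilon$. Consider the family consisting of

- the set $U\setminus\{g\}$;
- the sets $M_u$ for nodes $u$ beginning with $i$;
- the closures of the idle sets of $\mathcal X$.

Every set of $\mathcal X$ lies in a member of this family, and no member is $U$. For each member, form a tuple that is $0$ on that member and has a value private to the tuple elsewhere.

To show that these tuples satisfy $F$, we check that whenever two members contain the left side of an fd, both contain its right side. Every member is closed under (F1). Consider the fd (F2) of a node $v$. No idle closure contains its left side, and (2) leaves three cases.

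- If $v$ does not begin with $i$, only $U\setminus\{g\}$ can contain the left side.
- If $v=i$, the same is true, because $i$ is not good.
- Otherwise $v=ui'$, where $u$ begins with $i$. Let $j=|u|\ge1$. Since $g\in J_v$, only $M_u$ and $M_v$ can contain the left side. If both do, then $v$ is good. Moreover $J_v\subseteq X_u\cup A_{j+1}$, because $J_v$ misses $P_1\cup P_2$. So the right side $P_{j,i'}$ lies in $M_u$. It also lies in $P_{j+2}\subseteq M_v$.

Thus the tuples satisfy $F$. The all-zero tuple is not among them, but it belongs to the join of their projections on $\mathcal X$. This contradicts adequacy.

*Step 2: if $u$ is the root or a good node, $|u|=j<h$, and $u$ has $c$ good children, then*

$$|X_u|\ge w_j+q\,(1-c/b).\tag{4}$$

The attributes of $B_\epsilon$ are on no right side, so the target contains them. The target is not idle and contains $y_0$, so it is assigned to the root. By Step 1, $|X_\epsilon|\ge w_0+h(b-c)$. This implies (4), since $q\le bh$.

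Now let $u$ be good. Suppose first that $J_{ui}\subseteq X_u\cup A_{j+1}$ for some $i$. Together with $J_u\subseteq X_u$, this gives $B_u\subseteq X_u$. The set $X_u$ also contains $P_{j,i'}$ for every child $ui'$ that is not good. Again $|X_u|\ge w_j+h(b-c)$.

If there is no such $i$, then $X_u$ contains $J_u$ and all of $P_j$. In that case $|X_u|\ge(w_j-h-1)+bh=w_j+q$.

*Step 3: summation.*

Consider the subtree grown from the root by repeatedly adding good children. Let it have $x_jb^j$ nodes of depth $j$, so that $x_0=1$. By Lemma 4.3(2) and (4), the size of $\mathcal X$ divided by $\lambda^E$ is at least

$$\sum_{j<h}\mu_j\bigl((w_j+q)x_j-qx_{j+1}\bigr)
=q\sum_{j<h}(\mu_{j-1}x_j-\mu_jx_{j+1})=q\,(1-\mu x_h).$$

Every good leaf has a set of $\mathcal X$ assigned to it. Hence $x_h\le|\mathcal X|/b^h$. $\Box$

*Proof of Theorem 4.2.* The decomposition $\mathcal X^*$ has at most $2b^h$ sets, and

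$$\sum_{j<h}b^jw_js_j=q\sum_{j<h}(\mu_{j-1}-\mu_j)=q(1-\mu).$$

By Lemmas 4.2 and 4.3(1),

$$\mathrm{opt}\le\bigl(q(1-\mu)+4nhb^h/\lambda\bigr)\lambda^E.$$

Choose a prime $\lambda>bh$ with $4nhb^h/\lambda\le q\mu(1-\mu)/4$. We have $b^h\le2^n$ and $1-\mu\ge1-\mu_0\ge1/n$, and (3) gives $1/\mu\le e^n$. So we can take $\lambda=2^{O(n)}$, and then $|r|=2^{O(n^3)}$.

Lemmas 2.1 and 4.4 give $\mathrm{opt}_K\ge q(1-\mu/2)\lambda^E$. Therefore

$$\frac{\mathrm{opt}_K}{\mathrm{opt}}\ \ge\ \frac{1-\mu/2}{(1-\mu)(1+\mu/4)}\ \ge\ 1+\frac1{4(1/\mu-1)}\ \ge\ 1+\frac1{e^{120h^2/n}-1}.$$

The last step uses (3) and $4(e^x-1)\le e^{4x}-1$. The right side equals $1/(1-e^{-120h^2/n})$. $\Box$

### 4.3 The tradeoff

Let $\rho(n,K)$ be the supremum of $\mathrm{opt}_K/\mathrm{opt}$ over identity queries of nonempty relations with between $1$ and $n$ attributes, under arbitrary sets of fds.

**Theorem 4.3.** *Fix $0<\delta<1$. For all sufficiently large $n$ and all integers $1\le d\le n^{1-\delta}$,*

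$$\frac1{1-e^{-(3000/\delta^2)\,d^2/n}}\ \le\ \rho(n,n^d)\ \le\ \frac1{1-e^{-d^2/18n}}.$$

*In particular, $\rho(n,n^d)=\Theta(n/d^2)$ for $1\le d\le\sqrt n$.*

*Proof.* For the upper bound with $d\ge2$, apply Theorem 4.1 with $m=1$ and $d'=\lfloor d/2\rfloor\ge d/3$. For $n\ge4$ we have $3(n+1)^{d'}\le n^d$. For $d=1$, note that the target has $|r|$ tuples, while the single view $r$ has size at most $n|r|$. So $\rho(n,n)\le n\le1/(1-e^{-1/18n})$.

For the lower bound, apply Theorem 4.2 with $h=\lceil2(d+1)/\delta\rceil\le5d/\delta$. For large $n$ we have $h\le n/20$ and $b\ge n^{\delta/2}$. Hence $b^h/2\ge n^{d+1}/2\ge n^d$. $\Box$

Thus any fixed polynomial number of views can lose a factor $\Theta(n)$, the same order as not decomposing at all. A bounded loss is guaranteed exactly when $n^{\Omega(\sqrt n)}$ views are allowed. A loss of $1+o(1)$ is guaranteed exactly when $n^{\omega(\sqrt n)}$ views are allowed.

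## 5 Adding Inclusion Dependencies

Acyclic ids alone do not disturb the bound $m$. One can chase the expansion of each view subgoal separately, and a containment mapping from $Q$ uses at most $m$ of the resulting pieces. Fds alone raise the bound only to $m+\|\Sigma\|$. Together they behave differently, because a few ids can generate all the dependencies (F2) from $h$ keys.

**Theorem 5.1.** *Let $n,h,K$ be as in Theorem 4.2. There are a schema with $O(n)$ relations of arity at most $n$, a set $\Sigma$ of $O(n)$ fds and acyclic value-preserving ids, a database satisfying $\Sigma$, and an identity query such that $\mathrm{opt}\le2^{O(n^3)}$ and*

$$\mathrm{opt}_K\ \ge\ \frac{\mathrm{opt}}{1-e^{-120h^2/n}}.$$

*Proof.* Take $U$, $F$ and $r$ from Section 4.2.

*The schema.* Let $\alpha_\epsilon$ list $U$. For $u=i_1\cdots i_j$ with $j\ge1$, define the lists

$$
\begin{aligned}
\alpha_u&=(P_{0,i_1},\ a_{1,i_1},\dots,a_{j,i_j},\ A_{j+1},\dots,A_h,\ z,\ y_0,\dots,y_{h+1},\ P_1,\ P_2),\\
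\beta_u&=(J_u,\ P_j,\ P_{j-1,i_j}).
\end{aligned}
$$

Blocks, payloads and address sets are listed in fixed orders, and $J_u$ is listed in its order in $\alpha_u$.

The schema has relations $R_0,\dots,R_h$ and $S_1,\dots,S_h$. The arities of $R_j$ and $S_j$ are the lengths of $\alpha_u$ and $\beta_u$ for $|u|=j$. The query $Q$ is the identity query of $R_0$.

Fix $j$ and $i$. For $|u|=j-1$, the entries of $\alpha_{ui}$ occur in $\alpha_u$ at positions that do not depend on $u$. The same holds for $\beta_{ui}$. Put in $\Sigma$ the two ids that copy these positions of $R_{j-1}$ into $R_j$ and into $S_j$, respectively. These $2bh$ ids are acyclic and value-preserving. Add the fds (F1) on $R_0$. On each $S_j$, declare the columns for $J_u$ and $P_j$ to be a key.

In any database satisfying $\Sigma$, the projection of $R_0$ on $\beta_u$ is contained in $S_{|u|}$. Hence $R_0$ satisfies $F$.

Let $Q_c$ be the database with the facts $R_{|u|}(\alpha_u)$ for all nodes $u$ and $S_{|u|}(\beta_u)$ for all nonroot nodes $u$, with attributes read as values. It satisfies $\Sigma$.

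Let $r'$ be any relation that satisfies $F$ and whose columns have disjoint values. Write $\mathcal D(r')$ for the union of the images of $Q_c$ under the tuples of $r'$. This database satisfies the ids, and its relation $R_0$ is $r'$. The address values in an $S_j$-fact identify its node, so the keys hold by (F2). Thus $\mathcal D(r')$ satisfies $\Sigma$.

*The database.* We must prevent one view from serving several nodes. Form the direct product $Q_c\times Q_c$, whose facts pair two facts of the same relation coordinatewise. It satisfies the ids.

Fix $t_0\in r$. Obtain $\mathcal D$ from $\mathcal D(r)$ by adding $n|r|$ copies of this product. In each copy, replace every pair $(A,A)$ by $t_0[A]$, and give the other pairs distinct values private to that copy.

A product fact coming from two equal nodes is already in $\mathcal D(r)$. In particular, $R_0$ is still $r$. An $S_j$-fact coming from different nodes has a private value in its key, and its key identifies the copy and both nodes. So $\mathcal D$ satisfies $\Sigma$.

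*The bounds.* Write $\mathrm{opt}^F$ and $\mathrm{opt}^F_K$ for the quantities in Theorem 4.2. Decompositions of $R_0$ that are adequate under $F$ remain adequate under $\Sigma$. Hence $\mathrm{opt}\le\mathrm{opt}^F\le n|r|$. It remains to show that $\mathrm{opt}_K\ge\mathrm{opt}^F_K$.

Let $R$ be an equivalent rewriting that uses at most $K$ views. On $Q_c$, some satisfying assignment $\gamma$ of $R$ returns $\alpha_\epsilon$. So each view used in $R$ has an answer on $Q_c$, and its body contains no constants.

Suppose one of these views has two answers on $Q_c$. Pairing the two satisfying assignments gives an answer on $Q_c\times Q_c$ that contains a pair $(A,A')$ with $A\ne A'$. The view then has a different answer in each added copy. Its size is at least $n|r|\ge\mathrm{opt}^F_K$.

Otherwise each view $V$ has a unique answer $\bar x_V$ on $Q_c$. Let $X_V$ be its set of attributes. For each $r'$ as above and each $t\in r'$, the tuple $t(\bar x_V)$ is an answer to $V$ on $\mathcal D(r')$. Taking $r'=r$ shows that $V$ has size at least $|X_V|N(X_V)$ on $\mathcal D$.

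Furthermore, if $t$ is in the join of the projections $\pi_{X_V}r'$, then $t\circ\gamma$ satisfies $R$ on $\mathcal D(r')$. As $R$ is equivalent to $Q$, we get $t\in r'$. The columns of any relation can be made disjoint by renaming values, so the sets $X_V$ have a lossless join under $F$. There are at most $K$ of them. The views therefore have total size at least $\mathrm{opt}^F_K$. $\Box$

**Corollary 5.1.** *Under fds and acyclic value-preserving ids, there are inputs with a one-subgoal query, $O(n)$ dependencies on relations of arity at most $n$, and a storage limit of $O(n^3)$ bits, for which admissible viewsets exist and all have $2^{\Omega(n)}$ views.*

*Proof.* In Theorem 5.1, take $h=\lfloor n/20\rfloor$ and $L=\mathrm{opt}$. Then $\mathrm{opt}_K>L$, and $K\ge4^h/2$. $\Box$

The query in this corollary has no self-joins and is its own terminal unchase result. Hence neither property gives a polynomial bound on the length of a reformulation.

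## 6 Conclusions; Future Work

We have bounded the number of views needed to answer a conjunctive query without self-joins in minimum storage. Under fds, this number is at most linear in the size of the query and the dependencies. Under fds together with acyclic ids, it can be exponential. For one relation with $n$ attributes and arbitrary fds, the threshold for a constant-factor guarantee is $n^{\Theta(\sqrt n)}$ views.

Our upper bounds concern storage for one query with values of equal length. We do not know whether they extend to workloads that share views, or to cost models that charge for intermediate join results. We also do not know whether Theorem 4.1 has an analogue in the presence of ids. Finally, Theorem 4.1 shows that good viewsets of subexponential size exist, but it does not show how to find them. It would be useful to know whether they can be found with subexponentially many calls to a view-size oracle.

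## References

[ABU79] A. V. Aho, C. Beeri, and J. D. Ullman. The theory of joins in relational databases. *ACM TODS*, 4(3), 1979.

[ACGP07] F. Afrati, R. Chirkova, M. Gergatsoulis, and V. Pavlaki. View selection for real conjunctive queries. *Acta Informatica*, 44(5), 2007.

[AHV95] S. Abiteboul, R. Hull, and V. Vianu. *Foundations of Databases*. Addison-Wesley, 1995.

[BDB79] J. Biskup, U. Dayal, and P. A. Bernstein. Synthesizing independent database schemas. In *Proc. SIGMOD*, 1979.

[Ber76] P. A. Bernstein. Synthesizing third normal form relations from functional dependencies. *ACM TODS*, 1(4), 1976.

[CG00] R. Chirkova and M. R. Genesereth. Linearly bounded reformulations of conjunctive databases. In *Proc. Computational Logic*, 2000.

[CG05] R. Chirkova and M. R. Genesereth. Database reformulation with integrity constraints (extended abstract). arXiv preprint, June 2005.

[CHS02] R. Chirkova, A. Y. Halevy, and D. Suciu. A formal perspective on the view selection problem. *VLDB Journal*, 11(3), 2002.

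[CLL06] R. Chirkova, C. Li, and J. Li. Answering queries using materialized views with minimum size. *VLDB Journal*, 15(3), 2006.

[DGL00] O. M. Duschka, M. R. Genesereth, and A. Y. Levy. Recursive query plans for data integration. *Journal of Logic Programming*, 43(1), 2000.

[DPT99] A. Deutsch, L. Popa, and V. Tannen. Physical data independence, constraints, and optimization with universal plans. In *Proc. VLDB*, 1999.

[Fag82] R. Fagin. Horn clauses and database dependencies. *Journal of the ACM*, 29(4), 1982.

[HLBB05] J. Hong, W. Liu, D. Bell, and Q. Bai. Answering queries using views in the presence of functional dependencies. In *Proc. BNCOD*, 2005.

[Kau58] W. H. Kautz. Unit-distance error-checking codes. *IRE Transactions on Electronic Computers*, EC-7, 1958.

[LMSS95] A. Y. Levy, A. O. Mendelzon, Y. Sagiv, and D. Srivastava. Answering queries using views. In *Proc. PODS*, 1995.

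[Sha79] A. Shamir. How to share a secret. *Communications of the ACM*, 22(11), 1979.
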